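\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\tX}{\widetilde{\mathcal{X}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\hmu}{\widehat\mu}
\newcommand{\hI}{\widehat I_k}
\newcommand{\ve}{\varepsilon}

\title{\bf How Far to Believe a Sample:\\
A Short Proof of the Mutual Information Bound for LLMs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Abbasi Yadkori, Kuzborskij, Gy\"orgy and Szepesv\'ari that
bounds the epistemic uncertainty of a large language model (LLM) from below, using an
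estimate of mutual information computed from finitely many responses. Their proof splits
the estimate into four terms and compares the empirical product of marginals with the true
one at every observed point. We show that neither step is needed: the bound follows from
two pointwise inequalities and $\ln y\le y-1$, together with the same tail bound on the
missing mass. The shorter argument also removes a data-dependent restriction on the
stabilization parameters and slightly improves a constant. A proof of the tail bound is
included, so no external result is assumed.
\end{abstract}

\section{Introduction}

\begin{quote}
``I see nobody on the road,'' said Alice. ``I only wish \emph{I} had such eyes,'' the King
remarked in a fretful tone. ``To be able to see Nobody! And at that distance, too!''

\hfill---``Through the Looking-Glass'' by L.\ Carroll
\end{quote}

Anyone who samples from a language model has reason to share the King's wish. Only a few
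responses are seen, and conclusions must hold in spite of all those that are not.
A case in point is the hallucination test of \citet{AKGS24}. They prompt a model repeatedly,
showing it its earlier answers, and treat dependence between the answers as evidence of
\emph{epistemic} uncertainty, that is, of ignorance rather than a choice among valid answers.

Their guarantee has two parts. Epistemic uncertainty is at least the \emph{mutual
information} (MI) of the answers (their Theorem~4.5). The MI is in turn at least a
finite-sample estimate, up to an error governed by the \emph{missing mass}, the probability
of what was not sampled (their Theorem~4.6, in general form Theorem~E.4). The first part is
a standard property of the Kullback--Leibler divergence. The second is the main theorem, and
nearly all of the technical work goes into it.

\paragraph{Contributions.}
The estimator uses empirical marginals, while the MI uses the true ones. The original proof
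bounds the gap between their products point by point, and pays for this gap by enlarging a
stabilization parameter. Our starting point is that only an \emph{average} comparison is
needed, and that this comparison is free: no product distribution fits the empirical
distribution better than the product of its own marginals. This is just the first part of the
guarantee, used a second time. It leads to the following.

\emph{(i)} We prove the main theorem through one short chain of inequalities
(Appendix~\ref{app:proofs}). The four-term decomposition, the lemma on products of marginals,
and the auxiliary product inequality behind that lemma all disappear.

\emph{(ii)} The same proof gives a stronger statement. The hypothesis
$\gamma_2\ge\gamma_1+n(1-Z)$ on the stabilization parameters, where $1-Z$ is the missing mass
and $n$ the number of answers, is relaxed to $\gamma_2\ge\gamma_1$. The factor
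$\ln(e+e/\gamma_1)$ in the error becomes $\ln(2+2/\gamma_1)$.

\emph{(iii)} Both proofs use a known tail bound on the missing mass, which the original
quotes. For completeness we assemble a short proof of it from known ideas
(Appendix~\ref{app:mass}).

\paragraph{Notation.}
We write $a_+=\max\{a,0\}$, and $\mathbf 1_A$ and $A^c$ for the indicator and the complement
of a set $A$. Terms of the form $0\ln(\cdot)$ are zero, and $a\ln(a/0)=\infty$ for $a>0$.

\section{Preliminaries}

We first recall the setting of \citet{AKGS24}.

\paragraph{Prompts and pseudo joint distributions.}
Let $\cX$ be a countable set of texts. The ground truth $P$ and the language model $Q$ each
assign to a prompt a distribution on $\cX$. Fix a query, and let $F_t(y_1,\dots,y_t)$ be a
prompt that poses the query and lists $y_1,\dots,y_t$ as earlier answers. The \emph{pseudo
joint distribution} of $n$ answers is
\[
  \widetilde Q(y_1,\dots,y_n)=\prod_{t=1}^n Q\big(y_t\mid F_{t-1}(y_1,\dots,y_{t-1})\big),
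\]
and $\widetilde P$ is obtained from $P$ in the same way.

\paragraph{Divergence and mutual information.}
For distributions $\nu,\pi$ on a countable set, let $\KL(\nu,\pi)=\sum\nu\ln(\nu/\pi)$.
Since $\ln y\le y-1$, each term is at least $\nu-\pi$. Thus $\KL(\nu,\pi)\in[0,\infty]$, and
the negative terms are summable, so such series can be added termwise. If $\nu$ is a
distribution on $\cX^n$ with marginals $\nu_1,\dots,\nu_n$, we put
$\nu^\otimes(x)=\prod_j\nu_j(x_j)$. The MI of $\nu$, also called its total correlation, is
$I(\nu)=\KL(\nu,\nu^\otimes)$.

\section{Epistemic uncertainty and its lower bounds}

This section states the two parts of the guarantee. Both are proved in
Appendix~\ref{app:proofs}. Epistemic uncertainty is measured by
$\KL(\widetilde Q,\widetilde P)$, and only one property of the unknown $P$ is used.

\begin{assumption}[Independence under the ground truth]\label{asm}
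The distribution $P(\,\cdot\mid F_t(y_1,\dots,y_t))$ depends only on the query, and not on
$t$ or $y_1,\dots,y_t$.
\end{assumption}

\begin{theorem}[{\citealp[Theorem~4.5]{AKGS24}}]\label{thm:pop}
Under Assumption~\ref{asm}, $\KL(\widetilde Q,\widetilde P)\ge I(\widetilde Q)$.
\end{theorem}

\subsection{A lower bound from a finite sample}

From now on $\mu$ is any distribution on $\cX^n$. In the application, $\mu=\widetilde Q$.

\begin{definition}[MI estimator; {\citealp[Algorithm~1]{AKGS24}}]
Draw $X_1,\dots,X_k$ independently from $\mu$, and let $S=\{X_1,\dots,X_k\}$ be the set of
distinct tuples observed. Put $Z=\mu(S)$ and $\hmu=\mu\mathbf 1_S/Z$. The estimate with
stabilization parameters $\gamma_1,\gamma_2$ is
\[
  \hI=\hI(\gamma_1,\gamma_2)
  =\sum_{x\in S}\hmu(x)\ln\frac{\hmu(x)+\gamma_1}{\hmu^\otimes(x)+\gamma_2}\,.
\]
The \emph{missing mass} is $U_k=1-Z$.
\end{definition}

\begin{theorem}[Main theorem]\label{thm:main}
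Let $\delta\in(0,1)$ and $\ve_k=\E[U_k]+\sqrt{\ln(1/\delta)/k}$. With probability at least
$1-\delta$, simultaneously for all finite $\tX\subseteq\cX^n$ and all
$\gamma_2\ge\gamma_1>0$,
\begin{equation}\label{eq:main}
  I(\mu)\ge(1-\ve_k)_+\,\hI
  -\Big(\gamma_1|\tX|+\big(\mu(\tX^c)+\ve_k\big)\ln(2+2/\gamma_1)\Big).
\end{equation}
In particular, the following hold on the same event.
\begin{enumerate}
\item[(a)] If $\cX$ is finite and $\gamma_2\ge\gamma_1=1/(k|\cX|^n)$, then
\[
  I(\mu)\ge(1-\ve_k)_+\,\hI-\Big(\frac1k+\big(1+n\ln(1+k|\cX|)\big)\,\ve_k\Big).
\]
\item[(b)] If $\mu(\tX)\ge1-\delta_{\mathrm{supp}}>0$ and
$\gamma_2\ge\gamma_1=1/(k|\tX|)$, then
\[
  I(\mu)\ge(1-\ve_k)_+\,\hI
  -\Big(\frac1k+\big(1+\ln(1+k|\tX|)\big)(\delta_{\mathrm{supp}}+\ve_k)\Big).
\]
\end{enumerate}
\end{theorem}

Parts (a) and (b) are the two bounds of Theorem~4.6 of \citet{AKGS24}, and \eqref{eq:main}
sharpens their Theorem~E.4. The statement is uniform in the parameters, so it covers their
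sample-dependent range $\gamma_2\ge\gamma_1+n(1-Z)$. It also covers $\gamma_1=\gamma_2$, which
their algorithm suggests and which their hypothesis excludes whenever some mass is missing.

\begin{remark}[The positive part]
The original statements have $1-\ve_k$ in place of $(1-\ve_k)_+$. The two differ only in the
uninformative case $\ve_k>1$, and there the positive part is necessary: as
$\gamma_2\to\infty$ we have $\hI\to-\infty$, so $(1-\ve_k)\hI\to+\infty$ while all other terms
stay fixed.
\end{remark}

\section{Conclusions}

The finite-sample bound and the population bound rest on the same fact, namely that the best
product approximation to a distribution is the product of its marginals. Applied to the
model, this fact removes the unknown ground truth. Applied to the sample, it removes the
unknown marginals of the model, so that their estimation error never has to be bounded.

\begin{thebibliography}{9}

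\bibitem[Abbasi Yadkori et~al.(2024)]{AKGS24}
Y.~Abbasi Yadkori, I.~Kuzborskij, A.~Gy\"orgy, and C.~Szepesv\'ari.
To believe or not to believe your LLM. arXiv:2406.02543, 2024.
Conference version in \emph{NeurIPS}, 2024. Numbering refers to the arXiv text.

\bibitem[Austin(2018)]{Austin}
T.~Austin. Measure concentration and the weak Pinsker property.
\emph{Publications math\'ematiques de l'IH\'ES}, 128:1--119, 2018.
Numbering refers to arXiv:1705.00302.

\bibitem[Berend and Kontorovich(2013)]{BK}
D.~Berend and A.~Kontorovich. On the concentration of the missing mass.
\emph{Electronic Communications in Probability}, 18, 2013.

\bibitem[Jaakkola and Jordan(2000)]{JJ}
T.~Jaakkola and M.~Jordan. Bayesian parameter estimation via variational methods.
\emph{Statistics and Computing}, 10:25--37, 2000.

\bibitem[Kearns and Saul(1998)]{KS}
M.~Kearns and L.~Saul. Large deviation methods for approximate probabilistic inference.
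In \emph{UAI}, pages 311--319, 1998.

\bibitem[McAllester and Ortiz(2003)]{MO}
D.~McAllester and L.~Ortiz. Concentration inequalities for the missing mass and for histogram
rule error. \emph{Journal of Machine Learning Research}, 4:895--911, 2003.

\bibitem[Nguyen et~al.(2010)]{NWJ}
X.~Nguyen, M.~Wainwright, and M.~Jordan. Estimating divergence functionals and the likelihood
ratio by convex risk minimization. \emph{IEEE Transactions on Information Theory},
56:5847--5861, 2010.

\bibitem[Polyanskiy and Wu(2024)]{PW}
Y.~Polyanskiy and Y.~Wu. \emph{Information Theory: From Coding to Learning}.
Cambridge University Press, 2024.

\bibitem[Skorski(2020)]{Skorski}
M.~Skorski. Missing mass concentration for Markov chains. arXiv:2001.03603, 2020.

\end{thebibliography}

\appendix

\section{Related work}

\subsection{The original proof}

The only earlier proof of the main theorem that we know of is in Appendix~E of
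\citet{AKGS24}. It bounds four terms separately: a smoothed MI (itself split over $\tX$ and
$\tX^c$), a contribution of unobserved points, a normalization term, and a term comparing
$\hmu^\otimes$ with $\mu^\otimes$. The last needs their Lemma~E.7, which expands the empirical
marginals and applies a perturbation inequality for products. That lemma is the source of the
hypothesis on $\gamma_2$. We keep their overall plan of a deterministic inequality followed by
concentration of the missing mass, and replace the deterministic argument.

Our argument also avoids a step that needs further justification. The original bound on the
first term replaces $\sum_{\tX}\mu\ln(\mu/\mu^\otimes)$ by $I(\mu)$, although the terms outside
$\tX$ can have a negative sum. We never truncate this series.

\subsection{Conditioning and variational bounds}

Identity \eqref{eq:product} below and the resulting proof of Theorem~\ref{thm:pop} are textbook
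material \citep{PW}. So is the use of $\ln y\le y-1$ with a test function to bound a divergence
from below, as in the Donsker--Varadhan formula and in \citet{NWJ}. The closest relative of our
deterministic bound is due to \citet[Lemma~3.1 and Corollary~3.2]{Austin}, who shows that
$Z\,I(\hmu)$ exceeds $I(\mu)$ by at most the binary entropy of $Z$. This handles the
unstabilized estimate $\hI(0,0)$. What we add is the choice of the functions $\rho$ and $w$
below, which account for conditioning, stabilization and the set $\tX$ all at once.

\subsection{The missing mass}

Theorem~\ref{thm:mass} is due to \citet{MO}, and we claim no new idea in its proof. We follow
\citet{BK}, who derive it from an inequality of \citet{KS}, with two shortcuts. Negative
association is avoided by an observation of \citet{Skorski}, and the Kearns--Saul inequality
is obtained from the tangent bound of \citet{JJ}.

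\section{Proofs of the lower bounds}\label{app:proofs}

For any distribution $\nu$ and any product distribution $\pi$ on $\cX^n$,
\begin{equation}\label{eq:product}
  \sum_x\nu(x)\ln\frac{\nu^\otimes(x)}{\pi(x)}
  =\sum_{j=1}^n\sum_x\nu(x)\ln\frac{\nu_j(x_j)}{\pi_j(x_j)}
  =\sum_{j=1}^n\KL(\nu_j,\pi_j)\ge0 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:pop}]
By Assumption~\ref{asm}, $\widetilde P$ is a product. Take $\nu=\widetilde Q$ and
$\pi=\widetilde P$ in \eqref{eq:product}, and add $I(\widetilde Q)$ to both sides.
\end{proof}

The main theorem comes from an inequality that holds for every sample.

\begin{proposition}\label{prop:det}
For every finite $\tX\subseteq\cX^n$ and all $\gamma_2\ge\gamma_1>0$,
\[
  Z\,\hI\le I(\mu)+\gamma_1|\tX|+\big(\mu(\tX^c)+U_k\big)\ln(2+2/\gamma_1).
\]
\end{proposition}

\begin{proof}
We may assume $I(\mu)<\infty$. Write $\gamma=\gamma_1$, $M=2+2/\gamma$ and $G=S\cap\tX$.
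On the support of $\mu$, over which all sums run, define
\[
  \rho=\begin{cases}\hmu^\otimes&\text{on }S,\\ \mu^\otimes&\text{off }S,\end{cases}
  \qquad
  r=\begin{cases}\dfrac{\hmu+\gamma}{\rho+\gamma_2}&\text{on }S,\\[2mm]
                 1&\text{off }S,\end{cases}
  \qquad
  w=\frac{\hmu+\gamma\mathbf 1_{\tX}+\gamma\rho/2}{1+\gamma}\,.
\]
Then $Z\hI=\sum\mu\ln r$. Also $0<\rho\le1$ and $\sum\rho\le2$, whence
$\sum w\le1+\gamma|\tX|$. By \eqref{eq:product} with $\nu=\hmu$ and $\pi=\mu^\otimes$,
\begin{equation}\label{eq:swap}
  I(\mu)-\sum\mu\ln\frac{\mu}{\rho}=Z\sum\hmu\ln\frac{\hmu^\otimes}{\mu^\otimes}\ge0 .
\end{equation}
Since $\rho\le1$ and $\gamma_2\ge\gamma$, we have $\rho/(\rho+\gamma_2)\le1/(1+\gamma)$ and
$r\le(\hmu+\gamma)/\gamma$. Hence
\begin{equation}\label{eq:pointwise}
  r\rho\le\frac{\hmu+\gamma}{1+\gamma}\le w\quad\text{on }G,
  \qquad\qquad
  r\rho\le\frac{\hmu+\gamma\rho}{\gamma}\le Mw\quad\text{everywhere}.
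\end{equation}
Using \eqref{eq:pointwise}, \eqref{eq:swap} and $\ln y\le y-1$, in this order, we
get\footnote{All series converge absolutely: outside the finite set $S\cup\tX$ we have
$\rho=\mu^\otimes$, and $w/\rho$ is a positive constant.}
\[
  Z\hI-\mu(G^c)\ln M
  \;\le\;\sum\mu\ln\frac{w}{\rho}
  \;\le\;I(\mu)+\sum\mu\ln\frac{w}{\mu}
  \;\le\;I(\mu)+\sum(w-\mu)
  \;\le\;I(\mu)+\gamma|\tX| .
\]
Finally, $\mu(G^c)\le\mu(\tX^c)+U_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Theorem~\ref{thm:mass} below, with probability at least $1-\delta$ we have $U_k\le\ve_k$,
and so $(1-\ve_k)_+\le Z$. On this event, \eqref{eq:main} follows from
Proposition~\ref{prop:det} if $\hI\ge0$, and from $I(\mu)\ge0$ otherwise. For (b), substitute
$\gamma_1$ and use $\ln2\le1$. For (a), apply (b) with $\tX=\cX^n$ and
$\delta_{\mathrm{supp}}=0$, and use $1+k|\cX|^n\le(1+k|\cX|)^n$.
\end{proof}

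\section{Concentration of the missing mass}\label{app:mass}

This appendix proves the tail bound that \citet{AKGS24} take from the literature. A reader who
is content to quote it needs only Appendix~\ref{app:proofs}.

\begin{theorem}[\citealp{MO}]\label{thm:mass}
For every $t>0$, $\ \mathbb P\big(U_k>\E[U_k]+t\big)\le e^{-kt^2}$.
\end{theorem}

\begin{proof}
We first show that for $a\in(0,1)$ and real $s$,
\begin{equation}\label{eq:bernoulli}
  \ln(1-a+ae^s)\le as+\frac{s^2}{4\ln(1/a)}\,.
\end{equation}
By continuity assume $a\ne1/2$, and let $z=\frac12\ln\frac{1-a}{a}$, so that $\tanh z=1-2a$.
The function $y\mapsto\ln\cosh\sqrt y$ is concave on $[0,\infty)$, because its derivative
$\tanh(\sqrt y)/(2\sqrt y)$ decreases. Its tangent at $y=z^2$ gives
\[
  \ln(1-a+ae^s)=\frac s2+\ln\frac{\cosh(z-s/2)}{\cosh z}
  \le\frac s2+\frac{1-2a}{2z}\Big(\frac{s^2}{4}-sz\Big)
  =as+\frac{1-2a}{2z}\cdot\frac{s^2}{4}\,.
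\]
The function $2z-(1-2a)\ln(1/a)=\ln(1-a)-2a\ln a$ is strictly concave in $a$ and vanishes at
$0$ and $1/2$, so it has the sign of $z$. Dividing it by $2z$ gives
$(1-2a)/(2z)\le1/\ln(1/a)$, which proves \eqref{eq:bernoulli}.

If $\mu$ is a point mass then $U_k=0$, so assume it is not. For $x$ in the support of $\mu$,
let $\xi_x$ be the indicator of $x\notin S$ and $a_x=\E[\xi_x]=(1-\mu(x))^k$. Then
$U_k=\sum_x\mu(x)\xi_x$ and $\ln(1/a_x)\ge k\mu(x)$. For each finite set $A$ of such points,
\[
  \E\prod_{x\in A}\xi_x=(1-\mu(A))^k\le\prod_{x\in A}a_x .
\]
For $\lambda>0$, the first product below expands into these monomials with nonnegative
coefficients. Comparing term by term, and then using \eqref{eq:bernoulli} with
$s=\lambda\mu(x)$, we obtain
\[
  \E\,e^{\lambda U_k}
  =\E\prod_x\big(1+(e^{\lambda\mu(x)}-1)\,\xi_x\big)
  \le\prod_x\big(1+(e^{\lambda\mu(x)}-1)\,a_x\big)
  \le\exp\Big(\lambda\,\E[U_k]+\frac{\lambda^2}{4k}\Big).
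\]
Markov's inequality with $\lambda=2kt$ completes the proof.
\end{proof}

\end{document}
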